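# Crossing the Interpolation Threshold During Training Freezes the Double Descent Peak in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double descent has been described as a dynamical phase transition resembling the onset of superconductivity. We ask what happens when the transition is crossed while training is in progress. For unregularized gradient flow in isotropic Gaussian linear regression, we solve the high-dimensional limit when samples are added and randomly deleted, and uninformative parameters are added, at time-dependent rates. A fluctuation–response identity holds throughout: the mean squared response equals the mean response at twice the training speed. If no samples are added, the generalization error is given by the running maximum of a random walk, and its noise part never decreases. A slow crossing of this kind at rate $v$ leaves a permanent error asymptotic to $1.1703\ldots\,Dv^{-1/3}$, where $D$ is the label noise variance, while a slow sweep made by adding samples leaves no trace. Steady replacement of the data at a small rate $\rho$ rounds the peak to height of order $\rho^{-1/3}$ and doubles its amplitude on the overparameterized side.

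---

A model with more parameters than training samples can fit noisy labels exactly and still predict well. As the number $\alpha$ of parameters per sample increases, the generalization error diverges at the interpolation threshold $\alpha=1$ and then falls. This is double descent [2]. In isotropic linear regression with label noise variance $D$ and initial squared error $C_0$, training to convergence gives [1,3,4]

$$
\varepsilon_g^{\rm stat}(\alpha)=\begin{cases}\dfrac{D}{1-\alpha},&\alpha<1,\\[2mm] C_0\dfrac{\alpha-1}{\alpha}+\dfrac{D\alpha}{\alpha-1},&\alpha>1.\end{cases}\tag{1}
$$

Li and Goldenfeld [1] interpret the threshold as a critical point, with relaxation time of order $|1-\alpha|^{-2}$, and find the same critical behavior in random feature models [5]. For $\alpha>1$ their response function has a zero-frequency pole of weight $(\alpha-1)/\alpha$, like the conductivity in the London model.

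This analogy suggests an experiment. Any perfect conductor has such a pole. A superconductor is distinguished by the Meissner effect [6]: cooled in a field, it reaches the same state as when it is cooled first and the field is applied afterward. For a learning machine, "cooling" means raising $\alpha$ through 1 during training, by adding parameters or deleting samples. Does the machine then arrive at Eq. (1)? If not, how much of the peak does it keep?

Sa-Couto *et al.* [7] observed that the second descent disappears in a neural network whose weights are reused as it grows past the threshold. We know of no quantitative theory of this effect. Explicit learning curves are available for a fixed data set [1,3–5,8], also with independently drawn minibatches [9]. Dynamical mean-field theory allows sample selection that persists in time [10] and has rigorous formulations [11], but it leads to self-consistent two-time equations that are generally solved numerically. The obstacle is that the Hessians at different times do not commute.

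In this Letter we solve the driven problem for the model of Ref. [1]. The overparameterized phase behaves as a perfect conductor: it traps the noise that was fitted near the threshold. The trapped amount obeys a Kibble–Zurek law [12], whose scaling function and amplitude we compute. All theorems are proved in the Supplemental Material (SM). The thermodynamic limit is always taken first.

*Exact dynamics for a changing data set and model.*— Inputs have independent $\mathcal N(0,1)$ components. Labels are $y^\mu=\boldsymbol\beta\cdot\mathbf x^\mu/\sqrt d+\epsilon^\mu$, with independent $\epsilon^\mu\sim\mathcal N(0,D)$ and $D>0$. Write $\mathbf w=\hat{\boldsymbol\beta}-\boldsymbol\beta$ for the error of the student weights. Initially the teacher and the student use the same $d$ input components. The vector $\mathbf w(0)$ is independent of the data, and $|\mathbf w(0)|^2/d\to C_0$.

A *protocol* consists of the following, all independent of the data.

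- At time $t$ there are $\lfloor d\,p(t)\rfloor$ trainable weights, where $p$ is nondecreasing and Lipschitz and $p(0)=1$. Each added weight starts at zero and reads an input component that the teacher ignores.
- Initially there are $\lfloor d\,n(0)\rfloor$ samples, with $n(0)>0$. Fresh samples arrive as a Poisson process of rate $d\,a(t)$, and each sample is deleted independently at rate $\rho(t)$. Both $a$ and $\rho$ are bounded and measurable.

The number of samples divided by $d$ tends to $n(t)$, where $\dot n=a-\rho n$. Thus $\alpha(t)=p(t)/n(t)$. Let $s^\mu(t)\in\{0,1\}$ indicate that sample $\mu$ is present, and let $\Pi(t)$ project onto the trainable weights. Training follows

$$
\partial_t\mathbf w=-\gamma\,\Pi(t)\sum_\mu s^\mu(t)\frac{\mathbf x^\mu}{\sqrt d}\Big(\frac{\mathbf x^\mu\cdot\mathbf w}{\sqrt d}-\epsilon^\mu\Big).\tag{2}
$$

The speed $\gamma$ plays the role of the sampling probability in Ref. [1]. The generalization error is $\varepsilon_g=D+|\mathbf w|^2/d$. The training error $\varepsilon_t$ is the mean squared residual of the samples present.

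On sequences $y=(y_0,y_1,\dots)$ define $(Ky)_k=ky_k$ and

$$
(Ly)_0=y_1-ny_0,\qquad (Ly)_k=y_{k+1}-(n+p)y_k+np\,y_{k-1}\quad(k\ge1).\tag{3}
$$

Let $\delta=(1,0,0,\dots)$. Solutions below are understood to grow at most exponentially in $k$, which makes them unique.

**Theorem 1.** *For every protocol and fixed $t$, as $d\to\infty$, $\varepsilon_g\to q_0$ and $\varepsilon_t\to q_0-q_1/n$ in probability, where*

$$
\begin{aligned}
&r_0=1,\qquad \dot r_k=(\gamma Lr-\rho Kr)_k\quad(k\ge1), && r(0)=\delta,\\
&\dot q=2\gamma Lq-\rho Kq+2\gamma D(n-r_1)\,r, && q(0)=(C_0+D)\delta .
\end{aligned}\tag{4}
$$

These are two linear systems in a single time variable, solved one after the other (SM Secs. I and II). From now on the errors denote their limits. The reduction uses the Markov property of free processes [13] and their martingale polynomials [14], which here are the polynomials of the single-server queue [15].

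*A fluctuation–response identity far from equilibrium.*— At time $s$, displace the trainable weights by an independent isotropic random vector $\boldsymbol\Delta(s)$. Let $\boldsymbol\Delta(t)$ be the resulting displacement at time $t\ge s$. Let $T_\gamma(t,s)$ be the evolution operator of $\dot y=\gamma Ly-\rho Ky$, and put $R_\gamma(t,s)=[T_\gamma(t,s)\delta]_0$.

**Theorem 2.** *For every protocol, in probability as $d\to\infty$,*

$$
\frac{\boldsymbol\Delta(t)\cdot\boldsymbol\Delta(s)}{|\boldsymbol\Delta(s)|^2}\to R_\gamma(t,s),\qquad \frac{|\boldsymbol\Delta(t)|^2}{|\boldsymbol\Delta(s)|^2}\to R_{2\gamma}(t,s).\tag{5}
$$

In $R_{2\gamma}$ the protocol is unchanged and only the training speed is doubled. For a fixed Hessian $H$, Eq. (5) is just $(e^{-\gamma Ht})^2=e^{-2\gamma Ht}$. Under driving this matrix identity fails, but its normalized trace survives, in both phases and at any driving rate.

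*Absence of a second descent on cooling.*— Call a protocol *cooling* if $a=0$. Samples may be deleted and parameters added in any combination. Let $Z_\gamma$ be the random walk started at 0 that jumps up by one at rate $\gamma n(t)$ and down by one at rate $\gamma p(t)$. Put $Z^*_\gamma(t)=\max_{s\le t}Z_\gamma(s)$.

**Theorem 3.** *For every cooling protocol,*

$$
\varepsilon_g(t)=D\,V(t)+C_0\,\mathbb P\big(Z^*_{2\gamma}(t)=0\big),\qquad V(t)=1+2\,\mathbb EZ^*_\gamma(t)-\mathbb EZ^*_{2\gamma}(t).\tag{6}
$$

*The function $V$ is nondecreasing.*

The second term in $\varepsilon_g$ lies between 0 and $C_0$. The first is the noise contribution, which is responsible for the peak in Eq. (1). It never comes down, however large $\alpha$ becomes and however long training continues (SM Sec. III).

*Kibble–Zurek scaling and hysteresis.*— In the clock $\tau=\gamma\int_0^tn\,dt'$, the jump rates of $Z_\gamma$ are 1 and $\alpha$. Hence Eq. (6) depends only on the function $\alpha(\tau)$, and adding parameters is exactly equivalent to deleting data.

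Let $v=d\alpha/d\tau$ at the threshold. The Kibble–Zurek heuristic says that the system falls behind when the remaining time $|1-\alpha|/v$ matches the relaxation time $|1-\alpha|^{-2}$. This happens at $|1-\alpha|\sim v^{1/3}$. To state the exact result, let $W$ be a two-sided standard Brownian motion and define

$$
m(x)=\mathbb E\max_{y\le x}\Big(\sqrt2\,W(y)-\frac{y^2}2\Big),\qquad \Phi(x)=2m(x)-2^{1/3}m(2^{1/3}x).\tag{7}
$$

**Theorem 4.** *(a) Consider cooling protocols with $\alpha=\bar\alpha(v\tau)$ for $0\le v\tau\le\Theta$. Suppose that the fixed schedule $\bar\alpha$ satisfies $\bar\alpha(\theta_c)=\bar\alpha'(\theta_c)=1$ at some $\theta_c\in(0,\Theta)$. As $v\to0$, uniformly over the whole sweep,*

$$
\varepsilon_g=Dv^{-1/3}\Big[\Phi\Big(\frac{\alpha-1}{v^{1/3}}\Big)+o(1)\Big].\tag{8}
$$

*The function $\Phi$ is nondecreasing, $\Phi(x)\sim1/|x|$ as $x\to-\infty$, and*

$$
\Phi(+\infty)=(2^{5/3}-2)\;\mathbb E\max_{y\in\mathbb R}\Big(W(y)-\frac{y^2}2\Big)=1.1703\ldots\tag{9}
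$$

*(b) Suppose instead that samples are only added: $p=1$, $\rho=0$ and $n=\bar n(vt)$. At each fixed $vt>0$ with $\alpha\ne1$, $\varepsilon_g\to\varepsilon_g^{\rm stat}(\alpha)$ as $v\to0$.*

The expectation in Eq. (9) equals $0.996193\ldots$ and is an Airy integral [16,17]. Cube-root scaling is classical for the maxima of such walks [16] and for queues driven through saturation [18]. Theorem 3 is what connects it to learning (SM Sec. IV).

At a given $\alpha>1$, a model trained from scratch, or reached by slowly adding data, has the finite error (1). A model cooled slowly through the threshold has error about $1.17\,Dv^{-1/3}$. Slower cooling makes it worse.

*Data turnover as a relevant perturbation.*— Fresh data erase the trapped noise. Consider a buffer of constant size whose samples are steadily replaced, so that $p=1$, $n=1/\alpha$ and $a=\rho n$ with $\rho>0$ constant. Choose the time unit so that $\gamma=1$.

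**Theorem 5.** *The limit $\varepsilon_g^\infty(\alpha,\rho)=\lim_{t\to\infty}\varepsilon_g(t)$ exists, is independent of $C_0$, and is given by Eq. (13) of the End Matter. As $\rho\to0$, its supremum over $\alpha$ is of exact order $\rho^{-1/3}$, and for each real $x$,*

$$
\rho^{1/3}\,\varepsilon_g^\infty(1+x\rho^{1/3},\rho)\to D\,\Psi(x),\tag{10}
$$

*with $\Psi$ given by Eq. (14). At fixed $\alpha\neq1$,*

$$
\lim_{\rho\to0}\varepsilon_g^\infty=\frac{D}{1-\alpha}\quad(\alpha<1),\qquad \lim_{\rho\to0}\varepsilon_g^\infty=\frac{2D\alpha}{\alpha-1}\quad(\alpha>1).\tag{11}
$$

*For $\alpha>1$ and $\sigma>0$,*

$$
\lim_{\rho\to0}R_1(\sigma/\rho,0)=\frac{\alpha-1}{\alpha}\,e^{-\sigma/(\alpha-1)}.\tag{12}
$$

The London pole thus becomes a Drude peak of width $\rho/(\alpha-1)$. Arbitrarily slow turnover also changes the ratio of critical amplitudes from 1, as in Eq. (1), to 2 (SM Sec. V).

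*Discussion.*— The persistent memory identified in Ref. [1] preserves whatever enters the overparameterized phase, including the noise fitted at the critical point. In this model the second descent is therefore a property of the training history as well as of $\alpha$. This supplies a mechanism for the observation of Ref. [7].

Our proofs cover isotropic Gaussian inputs, gradient flow without regularization, and added parameters that carry no signal. The results of Ref. [5] suggest that $\Phi$ may also describe growing random feature models, up to scale factors. We have not proved this.

## References

[1] C. Li and N. Goldenfeld, Broken ergodicity and the violation of the fluctuation–dissipation theorem lead to generalization beyond overfitting in machine learning, arXiv:2607.04135.

[2] M. Belkin, D. Hsu, S. Ma, and S. Mandal, Proc. Natl. Acad. Sci. USA **116**, 15849 (2019).

[3] A. Krogh and J. A. Hertz, J. Phys. A **25**, 1135 (1992).

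[4] M. S. Advani, A. M. Saxe, and H. Sompolinsky, Neural Networks **132**, 428 (2020).

[5] C. Li and N. Goldenfeld, Universality and equivalence classes in machine learning dynamics, arXiv:2612.38108.

[6] W. Meissner and R. Ochsenfeld, Naturwissenschaften **21**, 787 (1933).

[7] L. Sa-Couto, J. M. Ramos, M. Almeida, and A. Wichert, arXiv:2211.10322.

[8] A. Bodin and N. Macris, arXiv:2212.06757.

[9] C. Paquette, E. Paquette, B. Adlam, and J. Pennington, arXiv:2206.07252; S. Nishiyama and M. Imaizumi, arXiv:2602.06320.

[10] F. Mignacco, F. Krzakala, P. Urbani, and L. Zdeborová, Adv. Neural Inf. Process. Syst. **33** (2020).

[11] M. Celentano, C. Cheng, and A. Montanari, arXiv:2112.07572; C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, and L. Zdeborová, arXiv:2210.06591.

[12] T. W. B. Kibble, J. Phys. A **9**, 1387 (1976); W. H. Zurek, Nature **317**, 505 (1985).

[13] P. Biane, Math. Z. **227**, 143 (1998).

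[14] M. Anshelevich, J. Funct. Anal. **201**, 228 (2003).

[15] S. Karlin and J. McGregor, Pacific J. Math. **8**, 87 (1958).

[16] H. E. Daniels and T. H. R. Skyrme, Adv. Appl. Probab. **17**, 85 (1985); P. Groeneboom, Probab. Theory Relat. Fields **81**, 79 (1989).

[17] S. Janson, G. Louchard, and A. Martin-Löf, Electron. J. Probab. **15**, 1893 (2010), Theorem 2.1 and Eq. (2.5).

[18] G. F. Newell, J. Appl. Probab. **5**, 436 (1968).

[19] F. Ferraro, C. Grilletta, A. Maritan, S. Suweis, and S. Azaele, arXiv:2405.05183.

[20] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006), Lecture 22; D. Shlyakhtenko, Int. Math. Res. Not. **1996**, 1013.

[21] *NIST Digital Library of Mathematical Functions*, §§10.6 and 10.19–10.21.

# End Matter

Here we recover the undriven results and give the formulas for data turnover.

*The undriven limit.*— For constant $\alpha>1$, $\mathbb P(Z^*_\gamma(\infty)\ge k)=\alpha^{-k}$. For constant $\alpha<1$, the mean of $Z^*_\gamma-Z_\gamma$ tends to $\alpha/(1-\alpha)$, and the drifts cancel in $V$. Equation (6) therefore gives Eq. (1). At $\alpha=1$ we have $\mathbb EZ_\gamma^*(t)\sim2\sqrt{\gamma t/\pi}$. Hence $\varepsilon_g\sim2(2-\sqrt2)D\sqrt{\gamma t/\pi}$, which is the critical law of Ref. [1], including its amplitude.

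*Stationary state under turnover.*— With $n=1/\alpha$, $\nu=(1+n)/\rho$ and $z=2\sqrt n/\rho$, set

$$
\psi^\rho_k=\frac{J_{\nu+k}(z)}{J_\nu(z)},\qquad f_\rho=n-\sqrt n\,\psi_1^\rho,
$$

where $J$ is the Bessel function. Then

$$
\varepsilon_g^\infty(\alpha,\rho)=D\,\frac{f_\rho}{f_{\rho/2}}\sum_{k\ge0}\psi_k^\rho\,\psi_k^{\rho/2}.\tag{13}
$$

Bessel functions also arise in the mean-field solution of a different linear system, with colored-noise couplings [19]. The scaling function is

$$
\Psi(x)=\frac{2^{1/3}g(x)}{g(2^{1/3}x)}\int_0^\infty u_x(y)\,u_{2^{1/3}x}(2^{-1/3}y)\,dy,\tag{14}
$$

where

$$
u_x(y)=\frac{\operatorname{Ai}(y+x^2/4)}{\operatorname{Ai}(x^2/4)},\qquad g(x)=-\frac x2-u_x'(0).
$$

Turnover differs from ridge regularization, which forgets at a rate $\lambda$ and gives a peak of order $\lambda^{-1/2}$ [1]. The forgetting rate $\rho/(\alpha-1)$ in Eq. (12) grows near the threshold. It meets the relaxation rate $(\alpha-1)^2$ at $\alpha-1\sim\rho^{1/3}$.

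# Supplemental Material

## I. The Thermodynamic Limit

### A. Limiting operators

Fix a horizon $t_{\max}$. Let $G_{\mu i}=x_i^\mu/\sqrt d$, including all samples and weights used up to that time, and let $S(t)=\operatorname{diag}s^\mu(t)$. Put

$$
X(t)=S(t)G\,\Pi(t),\qquad H(t)=X(t)^\top X(t).
$$

The propagator $U=U_\gamma(t,s)$ satisfies $U(s,s)=1$, $\partial_tU=-\gamma H(t)U$ and $\partial_sU=\gamma UH(s)$.

In the limit, weights are labeled by $I=[0,p(t_{\max})]$ with Lebesgue measure. Let $\pi_t$ be the indicator of $[0,p(t)]$. Samples are labeled by the space $\Lambda$ of lifetime intervals, with their limiting intensity divided by $d$ as measure. If $\chi_t$ indicates presence at time $t$, then for $s\le u\le t$,

$$
\chi_s\chi_u\chi_t=\chi_s\chi_t,\qquad \int\chi_s\chi_t=n(s)\,e^{-\int_s^t\rho}.\tag{S1}
$$

Consider the real Hilbert spaces

$$
\mathcal F=\bigoplus_{k\ge0}L^2(I)\otimes\big(L^2(\Lambda)\otimes L^2(I)\big)^{\otimes k},\qquad \mathcal F'=L^2(\Lambda)\otimes\mathcal F .
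$$

Define $G:\mathcal F\to\mathcal F'$ and its adjoint by the same rule,

$$
g\otimes\eta\ \mapsto\ 1\otimes g\otimes\eta+\Big(\int g\Big)\eta,\tag{S2}
$$

omitting the last term if $\eta$ is the empty tensor. Let $\Pi(t)$ on $\mathcal F$ and $S(t)$ on $\mathcal F'$ multiply the first factor by $\pi_t$ and $\chi_t$, respectively. Then $H=\Pi G^*SG\Pi$ is bounded and strongly continuous in $t$. Let $\Omega=1\in L^2(I)$ and $\operatorname{tr}Y=\langle\Omega,Y\Omega\rangle$.

We use the standard genus expansion for Gaussian matrices [20]. It says that $d^{-1}\operatorname{Tr}$ of a word in the matrices $H(t_i),\Pi(t_i)$ converges in probability to a sum over noncrossing pairings of the factors $G$ and $G^\top$. Each index loop contributes the integral of the product of the indicators along it.

Expanding (S2) into its two terms, and pairing the creation of each tensor factor with its removal, gives the same sum. Thus $d^{-1}\operatorname{Tr}\to\operatorname{tr}$ on words. In particular, $\operatorname{tr}$ is a positive trace on the weakly closed algebra that these operators generate.

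With probability tending to one, the matrix $G$ has norm below a fixed constant. On that event Dyson series converge uniformly in $d$. Bounded convergence then extends the limit to words containing propagators and to their time integrals.

### B. Orthogonal polynomials

At each time define

$$
P_0=\Pi,\qquad P_1=n\Pi-H,\qquad P_{k+1}=(n+p-H)P_k-np\,P_{k-1}.\tag{S3}
$$

Let $\omega_k=\pi_t\otimes(\chi_t\otimes\pi_t)^{\otimes k}$. Equation (S2) gives

$$
H\omega_0=\omega_1+n\omega_0,\qquad H\omega_k=\omega_{k+1}+(n+p)\omega_k+np\,\omega_{k-1}\quad(k\ge1).
$$

Hence $P_k(t)\Omega=(-1)^k\omega_k$.

Let $\mathcal A_s$ be the weakly closed algebra generated by $H(u)$ and $\Pi(u)$ for $u\le s$. Its unit is $\Pi(s)$. We call the sequence $y_k=\operatorname{tr}[P_k(t)Y]$ the *moments* of $Y$ at time $t$.

**Lemma 1.** *If $Y\in\mathcal A_s$ and $t\ge s$, then $\operatorname{tr}[P_k(t)Y]=e^{-k\int_s^t\rho}\operatorname{tr}[P_k(s)Y]$.*

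*Proof.* By (S1) and (S2), $Y\Omega$ lies in the closed span of tensors of the following form. Their weight factors are supported in $[0,p(s)]$, and their sample factors are $\chi_u\chi_{u'}$ with $u\le u'\le s$. Such a weight factor has the same inner product with $\pi_t$ as with $\pi_s$. By (S1),

$$
\langle\chi_t,\chi_u\chi_{u'}\rangle=e^{-\int_s^t\rho}\langle\chi_s,\chi_u\chi_{u'}\rangle .
$$

The claim follows because $\omega_k$ has $k$ sample factors. ∎

Suppose $Y(t)=Y(s)+\int_s^t\dot Y(u)\,du$, with $Y(s)\in\mathcal A_s$ and $\dot Y(u)\in\mathcal A_u$. Let $y(t)$ and $c(t)$ be the moments of $Y(t)$ and $\dot Y(t)$ at time $t$. Lemma 1 gives

$$
y_k(t)=e^{-k\int_s^t\rho}\,y_k(s)+\int_s^te^{-k\int_u^t\rho}\,c_k(u)\,du,\qquad\text{that is,}\qquad \dot y=-\rho Ky+c.\tag{S4}
$$

Since $P_k(t)$ commutes with $H(t)$, (S3) and the trace property show that

$$
-HY\ \text{ and }\ -YH\ \text{ both have moments }\ Ly.\tag{S5}
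$$

Moments grow at most exponentially, because $\|\omega_k\|^2=p(np)^k$. In each norm $\sup_kb^{-k}|y_k|$, the operator $L$ is bounded and $e^{-K\int\rho}$ is a contraction. Gronwall's inequality applied to the integrated form (S4) gives uniqueness for all the linear systems used below.

## II. Response and Errors for a General Protocol

### A. Proof of Theorem 2

**Lemma 2.** *Let $Y\in\mathcal A_s$ have moments $y$ at time $s$, and let $U=U_\gamma(t,s)$. At time $t$, $UY$ has moments $T_\gamma(t,s)y$, and $UYU^*$ has moments $T_{2\gamma}(t,s)y$.*

*Proof.* The derivatives are $-\gamma HUY$ and $-\gamma(HUYU^*+UYU^*H)$. Apply (S4) and (S5). ∎

The moments of $\Pi(s)$ are $p(s)\delta$. Therefore

$$
\operatorname{tr}[U\Pi(s)]=p(s)R_\gamma(t,s),\qquad \operatorname{tr}[U\Pi(s)U^*]=p(s)R_{2\gamma}(t,s).\tag{S6}
$$

At finite $d$, $\boldsymbol\Delta(t)=U\boldsymbol\Delta(s)$. A bounded quadratic form in an independent uniform unit vector concentrates on its normalized trace, so Theorem 2 follows. ∎

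We will also need the following consequence.

**Lemma 3.** *For every protocol, $R_\gamma(t,0)\ge R_{2\gamma}(t,0)$.*

*Proof.* Duhamel's formula gives

$$
R_\gamma(t,0)-R_{2\gamma}(t,0)=\gamma\int_0^t\big[T_{2\gamma}(t,s)\,(-L(s))\,T_\gamma(s,0)\delta\big]_0\,ds.
$$

By Lemma 2 at speed $\gamma/2$ and (S5), $-L(s)T_\gamma(s,0)\delta$ is the moment sequence of the positive operator

$$
Y_s=H(s)^{1/2}\,U_{\gamma/2}(s,0)\,\Pi(0)\,U_{\gamma/2}(s,0)^*H(s)^{1/2}\in\mathcal A_s.
$$

By Lemma 2 again, the integrand is $\operatorname{tr}[U_\gamma(t,s)Y_sU_\gamma(t,s)^*]\ge0$. ∎

### B. Proof of Theorem 1

We treat the label noise as one more input, whose weight is pinned. Append the column $G_{\mu0}=\epsilon^\mu/\sqrt{Dd}$ and include its coordinate vector $\mathbf e$ in the range of every $\Pi(t)$. This changes none of the limits above. For $\mathbf u=\mathbf w/\sqrt d-\sqrt D\,\mathbf e$, Eq. (2) becomes

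$$
\dot{\mathbf u}=-\gamma(1-\mathbf e\mathbf e^\top)H\mathbf u .
$$

Moreover $\varepsilon_g=|\mathbf u|^2$, and $\mathbf u^\top H\mathbf u$ is the sum of squared residuals divided by $d$.

Each term in the Dyson expansions of these two quantities is a product of matrix elements of words in $H$, taken between the orthogonal vectors $\mathbf e$ and $\mathbf w(0)/\sqrt d$. The law of a word $Y$ is invariant under rotations of the $d+1$ initial coordinates. Each matrix element therefore converges to $\operatorname{tr}[\Pi(0)Y]$ times the limiting inner product of its two vectors.

We may thus compute the limit in $\mathcal F\oplus\mathcal F$, replacing $-\mathbf e$ by $(\pi_0,0)$ and $\mathbf w(0)/\sqrt d$ by $(0,\sqrt{C_0}\,\pi_0)$. There $\mathbf u(t)=\big(\sqrt D\,A\Omega,\ \sqrt{C_0}\,U(t,0)\Pi(0)\Omega\big)$, where $A(t)=A(t)\Pi(0)\in\mathcal A_t$ solves

$$
\dot A=-\gamma HA+f\,\Pi(0),\qquad f=\gamma\operatorname{tr}[HA],\qquad A(0)=\Pi(0).
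$$

Let $r$ be the moments of $A$. Then $r_0=\operatorname{tr}A=1$ and $f=\gamma(n-r_1)$. Since $\Pi(0)$ has moments $\delta$ at all times, (S4) and (S5) give the first line of Eq. (4).

Now put $B=DAA^*+C_0\,U(t,0)\Pi(0)U(t,0)^*$. Then

$$
\dot B=-\gamma(HB+BH)+Df\,(A+A^*).
$$

Since $A^*$ has the same moments as $A$, the moments $q$ of $B$ satisfy the second line of Eq. (4). Finally, $\varepsilon_g=\operatorname{tr}B=q_0$ and $n\varepsilon_t=\operatorname{tr}[HB]=nq_0-q_1$. ∎

## III. Cooling Protocols: Proof of Theorem 3

### A. The error in terms of the response

Return to the matrices without the extra column. The solution of Eq. (2) is

$$
\mathbf w(t)=U(t,0)\mathbf w(0)+\gamma\int_0^tU(t,s)X(s)^\top\boldsymbol\epsilon\,ds.
$$

When $\|G\|$ is bounded, the variance of $|\mathbf w|^2/d$ over $\boldsymbol\epsilon$ is $O(1/d)$. We may therefore average over $\boldsymbol\epsilon$, which gives, for any protocol,

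$$
\varepsilon_g=D+C_0R_{2\gamma}(t,0)+2\gamma^2D\iint_{0\le s'\le s\le t}\operatorname{tr}\big[U(t,s)X(s)^*X(s')U(t,s')^*\big]\,ds\,ds'.\tag{S7}
$$

For a cooling protocol, $X(s)^*X(s')=H(s)\Pi(s')$ when $s'\le s$. Also $\gamma\int_{s'}^tU(t,s)H(s)\,ds=1-U(t,s')$. With (S6) we obtain

$$
\varepsilon_g=D+C_0R_{2\gamma}(t,0)+2\gamma D\int_0^tp(s)\big[R_\gamma(t,s)-R_{2\gamma}(t,s)\big]ds.\tag{S8}
$$

### B. The response as a survival probability

Fix $s$, and let

$$
\tilde y_k(t)=\mathbb P\big(Z_\gamma\le Z_\gamma(s)\text{ on }[s,t],\ \ Z_\gamma(s)-Z_\gamma(t)\ge k\big).
$$

The forward equations are

$$
\partial_t\tilde y_0=-\gamma n(\tilde y_0-\tilde y_1),\qquad \partial_t\tilde y_k=\gamma p(\tilde y_{k-1}-\tilde y_k)-\gamma n(\tilde y_k-\tilde y_{k+1})\quad(k\ge1).
$$

Since $\dot n=-\rho n$, the sequence $y_k=n^k\tilde y_k$ solves $\dot y=\gamma Ly-\rho Ky$ with $y(s)=\delta$. Thus

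$$
R_\gamma(t,s)=\mathbb P\big(Z_\gamma\le Z_\gamma(s)\text{ on }[s,t]\big).
$$

Downward jumps form a Poisson process of rate $\gamma p$. Hence $\gamma\int_0^tp(s)R_\gamma(t,s)\,ds$ is the expected number of downward jumps after which the walk does not exceed its new value up to time $t$. There is exactly one such jump into each of the levels $Z_\gamma(t),\dots,Z^*_\gamma(t)-1$, and there are no others. The integral therefore equals $\mathbb EZ^*_\gamma(t)-\mathbb EZ_\gamma(t)$. Since $\mathbb EZ_{2\gamma}=2\,\mathbb EZ_\gamma$, Eq. (S8) becomes Eq. (6).

### C. Monotonicity

In the clock $\tau$, write $Z_j$ for $Z_{j\gamma}$, with $j=1,2$. Its upward and downward rates are $j$ and $j\alpha(\tau)$. The process $Q_j=Z_j^*-Z_j$ is an initially empty queue with arrival rate $j\alpha$ and service rate $j$. The maximum grows only when this queue is empty, so $\partial_\tau\mathbb EZ_j^*=j\,\mathbb P(Q_j=0)$.

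Because $\alpha$ is nondecreasing and Lipschitz, the choice $p=1$, $\rho=0$, $n=\alpha(\tau)$ defines an auxiliary protocol. Its equation $\dot y=jLy$ is the forward equation of $Q_j$. Lemma 3 for this protocol gives

$$
\partial_\tau V=2\big[\mathbb P(Q_1=0)-\mathbb P(Q_2=0)\big]\ge0.\qquad∎
$$

## IV. Slow Sweeps: Proof of Theorem 4

### A. Scaling limit on cooling

Let $\tau_c=\theta_c/v$. For $y$ in the range of the sweep, set

$$
\xi_j(y)=v^{1/3}\big[Z_j(\tau_c+v^{-2/3}y)-Z_j(\tau_c)\big].
$$

The means of $Z_j(\tau_c)$ cancel in $V$. Thus at $\tau=\tau_c+v^{-2/3}x$,

$$
v^{1/3}(V-1)=2\,\mathbb E\max_{y\le x}\xi_1(y)-\mathbb E\max_{y\le x}\xi_2(y).\tag{S9}
$$

We allow $x=\infty$, meaning the end of the sweep.

The process $\xi_j$ has independent increments and jumps of size $v^{1/3}$. Its mean tends to $-jy^2/2$ and its variance to $2j|y|$, locally uniformly. By the functional central limit theorem it converges on compact intervals to $\sqrt{2j}\,W(y)-jy^2/2$. Maxima over such intervals are bounded in $L^2$ by Doob's inequality, so their expectations converge.

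It remains to control large $|y|$. Monotonicity and $\bar\alpha'(\theta_c)=1$ give $|\bar\alpha(\theta)-1|\ge2c|\theta-\theta_c|$ on $[0,\Theta]$ for some $c>0$. Hence $\mathbb E\xi_j(y)\le-cy^2$ and $\operatorname{Var}\xi_j(y)\le C|y|$, uniformly in $v$. Here and below $C$ is a constant that may change between formulas.

Doob's inequality on each side of zero gives $\mathbb E\sup_{|y|\le2b}|\xi_j-\mathbb E\xi_j|^2\le Cb$. Use $(u-\ell)_+\le u^2/(4\ell)$ with $\ell=cb^2/2$ on each shell $b\le|y|\le2b$, and sum over $b=2^ib_0$, $i\ge0$. This gives

$$
\mathbb E\Big(\sup_{|y|\ge b_0}\xi_j(y)+\frac{cb_0^2}{2}\Big)_+\le\frac{C}{b_0}.\tag{S10}
$$

Put $x_0=\min(x,0)$ and take $b_0>|x_0|$. Restricting a maximum in (S9) to $|y|\le b_0$ lowers it by at most $\big(\sup_{|y|\ge b_0}\xi_j-\xi_j(x_0)\big)_+$. By (S10), this has mean at most $C/b_0+\mathbb E\xi_j(x_0)^2/(2cb_0^2)$, which tends to zero as $b_0\to\infty$, uniformly in small $v$.

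The expectations in (S9) therefore converge to their Brownian counterparts. For $j=1$ the limit is $m(x)$. For $j=2$ the substitution $y=2^{-1/3}y'$ gives $2^{1/3}m(2^{1/3}x)$. Thus $v^{1/3}V\to\Phi(x)$ for every $x\in(-\infty,\infty]$. By Theorem 3, $\Phi$ is nondecreasing.

The substitution $y=2^{1/3}y'$ gives $m(\infty)=2^{2/3}\,\mathbb E\max(W(y)-y^2/2)$, and hence Eq. (9). For $x<0$, the substitution $y=x-u/x^2$ gives

$$
m(x)=-\frac{x^2}{2}+\frac1{|x|}\,\mathbb E\max_{u\ge0}\Big(\sqrt2\,W(u)-u-\frac{u^2}{2|x|^3}\Big).
$$

As $x\to-\infty$ the expectation increases to $\mathbb E\max_{u\ge0}(\sqrt2\,W(u)-u)=1$. Therefore $\Phi(x)\sim1/|x|$.

So $\Phi$ is continuous on $[-\infty,\infty]$ with $\Phi(-\infty)=0$. Since $V$ is positive and nondecreasing, the convergence is uniform in $x$. The variable $(\alpha-1)/v^{1/3}$ is nondecreasing in $x$ and tends to $x$, so it may replace $x$ in $\Phi$. The remaining term in Eq. (6) is at most $C_0$. This proves part (a). ∎

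### B. The reverse sweep

Rescale time so that $\gamma=1$. Now $X(s)^*X(s')=H(s')$ for $s'\le s$, and $T_j$ is the transition operator of the queue $Q_j$ with arrival rate $jn$ and service rate $j$. Let $h_k(s)=\mathbb P(Q_2(t)=0\mid Q_2(s)=k)$, and let $Q_1$ start empty at time 0. Integrating (S7) over $s'$ and applying Lemma 2 gives

$$
\varepsilon_g=D+C_0h_0(0)+2D\int_0^t\mathcal I(s)\,ds,
$$

$$
\mathcal I(s)=\operatorname{tr}\big[U(t,s)\big(1-U(s,0)\big)U(t,s)^*\big]=h_0(s)-\mathbb E\,h_{Q_1(s)}(s).
$$

Let $N$ be the number of arrivals minus service attempts of $Q_2$ during $[s,t]$, independent of $Q_1$. Started from $k$, the queue $Q_2$ ends at the larger of $k+N$ and its final value when started empty. Hence

$$
0\le\mathcal I(s)\le\min\big\{h_0(s),\ \mathbb P(Q_1(s)+N>0)\big\}.
$$

Fix $\theta=vt$, and put $n_*=\bar n(\theta)$ and $\sigma=t-s$.

*Case $n_*<1$.* Since $n\le n_*$ throughout, $\mathbb P(Q_1(s)\ge k)\le n_*^k$. A Chernoff bound gives $\mathcal I\le Ce^{-c\sigma}$.

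*Case $n_*>1$.* Choose $\eta\in(0,\theta)$ with $\bar n(\theta-\eta)>1$. The queue can be empty at $t$ only if arrivals do not exceed service attempts on any final subinterval of $[s,t]$. Thus $\mathcal I\le h_0\le e^{-c\min(\sigma,\eta/v)}$. The range $\sigma>\eta/v$ contributes $o(1)$ to the integral.

Now fix $\sigma$ and let $v\to0$. The rates on $[s,t]$ become constant. Compare with constant-rate queues over the preceding time $\eta/v$, and then let $\eta\to0$. This shows that $Q_1(s)$ converges to the geometric law of ratio $n_*$ in the first case, and to infinity in the second. The same comparison gives $h_0(0)\to(1-n_*)_+$.

By dominated convergence, $\varepsilon_g$ has a limit that depends on the schedule only through $n_*$. For the constant schedule this limit is Eq. (1). This proves part (b). ∎

## V. Data Turnover: Proof of Theorem 5

### A. The stationary state

Write $y_k=n^{k/2}\hat y_k$. Then $-L$ becomes the bounded symmetric operator $\mathcal J$ on $\ell^2$ with

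$$
\langle\hat y,\mathcal J\hat y\rangle=\sum_{k\ge0}(\hat y_{k+1}-\sqrt n\,\hat y_k)^2.\tag{S11}
$$

The operator $\mathcal J_\rho=\mathcal J+\rho K$ is nonnegative, with compact resolvent and trivial kernel. It is therefore bounded below by a positive constant.

Since $\nu\ge z$, all $J_{\nu+k}(z)$ are positive, and they decay faster than exponentially in $k$ [21]. The Bessel recurrence reads $\sqrt n(\psi_{k+1}+\psi_{k-1})=(1+n+\rho k)\psi_k$. Hence

$$
\mathcal J_\rho\psi^\rho=f_\rho\,\delta,\qquad f_\rho=\min_{\hat y_0=1}\langle\hat y,\mathcal J_\rho\hat y\rangle>0.\tag{S12}
$$

By uniqueness we may solve Eq. (4) in $\ell^2$. The difference $\hat r-\psi^\rho$ vanishes at $k=0$ and evolves under the restriction of $-\mathcal J_\rho$ to $k\ge1$. It therefore decays exponentially, and $f=n-r_1\to f_\rho$. Next,

$$
\partial_t\hat q=-2\mathcal J_{\rho/2}\,\hat q+2Df\,\hat r,
$$

so $\hat q\to Df_\rho\,\mathcal J_{\rho/2}^{-1}\psi^\rho$. Taking the inner product with $\delta$ and using (S12) at $\rho/2$ gives Eq. (13).

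### B. Fixed distance from the threshold

For $k\ge1$, the ratios $\lambda_k=\psi_k/\psi_{k-1}$ satisfy

$$
\lambda_k=\frac{1}{b_k-\lambda_{k+1}},\qquad b_k=\frac{1+n+\rho k}{\sqrt n}>2 .
$$

They tend to zero as $k\to\infty$, so downward induction gives $\lambda_k\le1$. Then $\bar\lambda=\sup_{j\ge k}\lambda_j$ satisfies $\bar\lambda\le1/(b_k-\bar\lambda)$. Consequently

$$
\lambda_k\le\text{the smaller root of }\ \lambda+1/\lambda=b_k.\tag{S13}
$$

In particular $\lambda_k\le\lambda_*=\min(\sqrt n,1/\sqrt n)$, and

$$
|\lambda_k-\lambda_*|\le\lambda_*^2\big(\rho k/\sqrt n+|\lambda_{k+1}-\lambda_*|\big).
$$

For fixed $n\ne1$, iteration shows that $\lambda_k\to\lambda_*$ as $\rho\to0$. By dominated convergence, the sum in Eq. (13) tends to $1/(1-\lambda_*^2)$.

If $n>1$, then $f_\rho\to n-1$, so $f_\rho/f_{\rho/2}\to1$. If $n<1$, pair (S12) with the null vector $(n^{k/2})$ of $\mathcal J$. This gives

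$$
f_\rho=\rho\sum_kk\,n^{k/2}\psi^\rho_k\sim\frac{\rho\,n}{(1-n)^2},
$$

so $f_\rho/f_{\rho/2}\to2$. This proves Eq. (11).

For Eq. (12), note that $R_1(t,0)=\langle\delta,e^{-t\mathcal J_\rho}\delta\rangle$. By (S11), $\mathcal J=\mathcal D^*\mathcal D$, where $\mathcal D^*$ is an isometric shift minus $\sqrt n$. For $n<1$, zero is thus a simple eigenvalue of $\mathcal J$, and the rest of the spectrum is at least $(1-\sqrt n)^2$. By the min–max principle, the same bound holds for the second eigenvalue of $\mathcal J_\rho$.

The normalized null vector $(\sqrt{1-n}\,n^{k/2})$, used as a trial vector, bounds the first eigenvalue above by $\rho n/(1-n)=\rho/(\alpha-1)$. Because of the gap, the ground state converges to this vector as $\rho\to0$. Fatou's lemma applied to $K$ gives the asymptotically matching lower bound. The squared overlap of the ground state with $\delta$ tends to $1-n$, and Eq. (12) follows.

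### C. The critical window

Let $h=\rho^{1/3}\le1$. For $n\le4$ and $k\ge1/h$ we have $b_k\ge2+h^2/2$, so (S13) gives $\lambda_k\le e^{-ch}$. For $n\ge4$ we have $\lambda_k\le1/2$. Thus, uniformly in $\alpha$,

$$
\psi_k^\rho\le Ce^{-chk}.\tag{S14}
$$

Since $\mathcal J_\rho\le2\mathcal J_{\rho/2}$, (S12) gives $f_\rho\le2f_{\rho/2}$. Hence $\sup_\alpha\varepsilon_g^\infty\le CD/h$.

We use the transition asymptotics of Bessel functions [21]. As $\mu\to\infty$, locally uniformly in $u$,

$$
\mu^{1/3}J_\mu(\mu+u\mu^{1/3})\to2^{1/3}\operatorname{Ai}(-2^{1/3}u),\qquad \mu^{2/3}J'_\mu(\mu+u\mu^{1/3})\to-2^{2/3}\operatorname{Ai}'(-2^{1/3}u).
$$

For $\alpha=1+xh$ we have $h^3\nu\to2$ and $h(\nu-z)\to x^2/4$. Therefore $\psi^\rho_{\lfloor y/h\rfloor}\to u_x(y)$. Using $J_{\nu+1}=(\nu/z)J_\nu-J'_\nu$,

$$
\frac{f_\rho}{h}=\frac{n-1}{2h}+\frac{\sqrt n}{h}\,\frac{J_\nu'(z)}{J_\nu(z)}\to g(x).
$$

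Here $g(x)>0$, because for $s\ge0$ we have $\operatorname{Ai}'(s)<0$ and $\operatorname{Ai}'(s)^2-s\operatorname{Ai}(s)^2=\int_s^\infty\operatorname{Ai}^2>0$.

Replacing $\rho$ by $\rho/2$ replaces $h$ by $2^{-1/3}h$ and $x$ by $2^{1/3}x$. By (S14) and dominated convergence, $h$ times the sum in Eq. (13) tends to the integral in Eq. (14). This proves Eq. (10). Since $\Psi(0)>0$, the supremum over $\alpha$ is of exact order $\rho^{-1/3}$. ∎
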